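# Tangent Space Alignment under Fixed Noise: a Second-Order Limit and a Movable Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Tangent Space Alignment (LTSA) is a fourth-order method on clean manifold data, yet on noisy data it has been observed to behave like Diffusion Maps. We derive its large-sample limit under noise of fixed amplitude. Take $n$ i.i.d. points from a positive $C^2$ density on a bounded connected Lipschitz domain in $\mathbb R^D$, and run LTSA with tangent dimension $d<D$ and $k\gg\log n$ neighbors. If $k/n^{4/(D+4)}$ has a finite limit, its eigenpairs converge to those of a second-order Neumann operator. When that limit is zero, the operator is a weighted Laplacian. Otherwise it can be anisotropic. For radial, strongly log-concave noise supported on normal balls of small radius $r$ around a closed $d$-manifold, the limit operator behaves as if the amplitude were $r/(1+t)$, where $t\in[0,1/r]$ is set by the choice of $k$. Its leading eigenfunctions pass from signal to noise at an index of order $((1+t)/r)^d$, compared with $r^{-d}$ for the Laplacian. The proof homogenizes the sampling errors of local PCA.

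## 1. Introduction

This paper asks what a spectral embedding algorithm computes when the noise does not vanish with the sample size. For Diffusion Maps [1], Kokot, Murad and Meilă [2] gave an answer. The Laplacian of a tube of radius $r$ around a manifold $\mathcal M$ reproduces the eigenpairs of $\mathcal M$ up to a threshold of order $r^{-2}$, where eigenfunctions of the noise enter. They also found the same behavior experimentally for LTSA [3], which their theory does not cover.

That observation is at odds with the noiseless theory. LTSA penalizes departures from local affine fits, so on clean data its limit is a fourth-order Hessian energy [4]. This is why it can unroll a Swiss roll without the distortion of a Neumann Laplacian. Two questions follow. Why should noise make the two methods alike? And does the threshold belong to the data or to the operator?

**Contributions** First, we prove spectral convergence of LTSA from i.i.d. samples with a positive $C^2$ density on a full-dimensional domain, for $k\gg\log n$ up to the scale $n^{4/(D+4)}$ (Theorem 3.1). The limit has order two. Below that scale it is a weighted Laplacian, and for uniform samples on a tube it is a multiple of the operator studied in [2] (Corollary 3.2).

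The reason is that a neighborhood smaller than the noise is nearly a round ball, so its principal plane is decided by sampling error. Overlapping neighborhoods choose different planes, and no nonzero slope lies in all of them. LTSA therefore pays for gradients. The resulting energy has no preferred direction.

Second, at $k\asymp n^{4/(D+4)}$ the shape of the density biases the planes as strongly as sampling error perturbs them. For small, radial, strongly log-concave normal noise, this bias makes variation along $\mathcal M$ cheaper than variation across it. We determine the resulting threshold up to constants (Theorem 3.3). With $n\to\infty$ taken first, and $r$ small enough, unmodified LTSA passes the Laplacian's threshold by any prescribed factor.

## 2. Notation and Background

Let $1\le d<D$, and let $\Omega\subset\mathbb R^D$ be a bounded connected Lipschitz domain. The points $X_1,\dots,X_n$ are i.i.d. from $\mu=p\,dx$ on $\Omega$, where $p$ extends to a positive $C^2$ function near $\overline\Omega$. We write $\omega_D$ for the volume of the unit ball, $Q_R=(-R/2,R/2)^D$, $\ell_\xi(z)=\xi\cdot z$, and $S^\circ$ for the traceless part of a matrix $S$. Averages are denoted by $\operatorname{avg}$. Eigenvalues of operators are listed increasingly from index $0$.

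### 2.1. The Alignment Matrix

Let $\mathcal N_i$ index the $k$ sample points nearest to $X_i$, including $X_i$. Let $T_i$ be the span of the top $d$ eigenvectors of their covariance matrix. Put $\varepsilon=(k/(n\omega_D))^{1/D}$, and for $f\in\mathbb R^n$ define

$$e_i(f)=\frac1{k\varepsilon^2}\min_{a\in\mathbb R,\ \beta\in T_i}\sum_{j\in\mathcal N_i}(f_j-a-\beta\cdot X_j)^2,\qquad E_n(f)=\frac1n\sum_i e_i(f).$$

Then $E_n(f)=\langle f,\mathcal L_nf\rangle_n$, where $\langle f,g\rangle_n=n^{-1}\sum f_ig_i$ and $\mathcal L_n$ is the alignment matrix of [3] divided by $k\varepsilon^2$. LTSA outputs its lowest nonconstant eigenvectors.

We assume

$$k/\log n\to\infty,\qquad \sqrt k\,\varepsilon^2\to\theta\in[0,\infty).\tag{K}$$

Thus $\theta=0$ means $k=o(n^{4/(D+4)})$. **When $p$ is constant**, we replace the second condition by $k=o(n)$ and set $\theta=0$.

### 2.2. A Field of Random Planes

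For a white noise $W$ on $\mathbb R^D$, let

$$Z(y)=\omega_D^{-1/2}\int_{B(y,1)}\big[(z-y)(z-y)^\top\big]^\circ\,W(dz).$$

This Gaussian field is stationary and has range of dependence $2$. It has a continuous version, since $\mathbb E\|Z(y)-Z(y')\|^2\le C|y-y'|$. For a symmetric matrix $S$, let $T_S(y)$ be the top $d$-dimensional eigenspace of $Z(y)+S$.

For a field $T$ of $d$-planes and $u\in L^2_{\rm loc}$, define

$$e^\rho_y(T,u)=\min_{a\in\mathbb R,\ \beta\in T(y)}\operatorname{avg}_{B(y,\rho)}(u-a-\ell_\beta)^2,\qquad e_y=e_y^1 .$$

For a cube $Q$, set

$$\nu(Q,\xi)=\inf_\chi\ \operatorname{avg}_{y\in Q}\,e_y(T_S,\ell_\xi+\chi),\qquad \xi\cdot A(S)\xi=\lim_{R\to\infty}\mathbb E\,\nu(Q_R,\xi),$$

where $\chi$ ranges over smooth functions supported at distance greater than $1$ from $Q^c$. The matrix $A(S)$ gives the least energy of a function with average slope $\xi$.

Call $(S,t)$ *$\Lambda$-admissible* if $t\ge1$, $\|S\|\le\Lambda t$, and either $t=1$ or the $d$-th and $(d+1)$-th largest eigenvalues of $S$ differ by at least $t/\Lambda$. With $P$ the projector onto a top $d$-dimensional eigenspace of $S$, put

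$$|\xi|_{S,t}^2=|\xi-P\xi|^2+t^{-2}|P\xi|^2 .$$

**Proposition 2.1.** *The limit defining $A(S)$ exists, and the following hold.*

1. *$A(OSO^\top)=OA(S)O^\top$ for orthogonal $O$.*
2. *For $\Lambda$-admissible $(S,t)$, we have $c|\xi|_{S,t}^2\le\xi\cdot A(S)\xi\le C|\xi|_{S,t}^2$, where $c,C>0$ depend only on $d,D,\Lambda$.*
3. *$A$ is continuous.*

*In particular $A(0)=\kappa I$ for a constant $\kappa=\kappa(d,D)>0$.*

## 3. Spectral Analysis of Noisy Alignment

### 3.1. The Low Spectrum of the Alignment Matrix

Define

$$S_p=\frac{p^{-2/D}}{(D+2)(D+4)}\Big(\nabla^2\log p-\frac2{D+2}\nabla\log p\,\nabla\log p^\top\Big).$$

Let $\mathcal L_\theta$ be the operator on $L^2(\mu)$ associated with the form

$$\mathcal E_\theta(f)=\int_\Omega\nabla f\cdot A(\theta S_p)\nabla f\ p^{1-2/D}\,dx,\qquad f\in H^1(\Omega).$$

By Proposition 2.1 it is uniformly elliptic, so its spectrum is discrete.

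**Theorem 3.1** (Homogenization of LTSA). *Assume (K) and fix $j$. Then $\lambda_j(\mathcal L_n)\to\lambda_j(\mathcal L_\theta)$ in probability. If $f_{n,j}$ is a corresponding unit eigenvector, then*

$$\min_\psi\ \frac1n\sum_i\big(f_{n,j}(i)-\psi(X_i)\big)^2\to0\quad\text{in probability},$$

*where $\psi$ ranges over the unit eigenfunctions of $\mathcal L_\theta$ with eigenvalue $\lambda_j(\mathcal L_\theta)$.*

**Corollary 3.2.** *If $\log n\ll k\ll n^{4/(D+4)}$, the limit is $-\kappa\,p^{-1}\operatorname{div}(p^{1-2/D}\nabla\,\cdot)$ with Neumann boundary conditions. If $p$ is constant and $\log n\ll k\ll n$, the limit is $\kappa|\Omega|^{2/D}$ times the Neumann Laplacian of $\Omega$.*

Up to a constant, the first expression is also the limit of the unnormalized $k$-nearest-neighbor graph Laplacian [5]. In this regime the tangent dimension given to LTSA affects only the factor $\kappa$. For uniform samples on a tube, Theorem 3.1 of [2] now applies to the limit of LTSA, threshold included.

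The corollary also shows that LTSA loses isometric recovery. On a noiseless segment, the coordinate $x_1$ is an exact null vector. For uniform samples on $(0,1)\times(-r,r)$ with any fixed $r<1/2$, the first nonconstant eigenvector tends to $\pm\sqrt2\cos\pi x_1$.

### 3.2. Moving the Threshold

Let $\mathcal M\subset\mathbb R^D$ be a smooth, closed, connected $d$-manifold, and put $m=D-d$. We observe $X+rV$, where $X$ has a smooth positive density $p_0$ on $\mathcal M$. Given $X$, the vector $V$ has density $q=e^{-U}$ on the unit ball of $N_X\mathcal M$. We assume that $U$ is a fixed smooth radial function with $\nabla^2U\succ0$ on the closed ball. Truncated Gaussian noise is an example.

Now $\Omega$ is the tube of radius $r$, with nearest-point projection $\pi$. Parametrize the number of neighbors by

$$t=\theta r^{-2d/D},\qquad\text{so that for }t>0,\quad k\sim t^{2D/(D+4)}(\omega_Dnr^d)^{4/(D+4)}.$$

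Define the *effective amplitude* $\hat r=r/(1+t)$.

Let $Jg=g\circ\pi$, an isometry from $L^2(\mathcal M,p_0)$ into $L^2(\mu)$. Its adjoint is conditional expectation given $X$. For an orthonormal eigenbasis $(\psi_j)$ of $\mathcal L_\theta$, the *signal content* $s_j=\|J^*\psi_j\|^2$ is the fraction of $\psi_j$ explained by the clean point.

**Theorem 3.3** (Threshold for LTSA). *In this model there are $r_0,C>0$, depending only on $\mathcal M,p_0,U$, such that the following hold for $r\le r_0$ and $0\le t\le1/r$.*

1. *For every $j$, $\ s_j\ge1-C(j\hat r^{\,d})^{2/d}$.*
2. *For every $K\ge\hat r^{-d}$,*
$$\frac1K\sum_{j<K}s_j\le C\,(K\hat r^{\,d})^{-2m/(D(d+2))}.$$
3. *Suppose also that $p_0$ is constant, and let $(\lambda_j,\phi_j)$ be the Laplace–Beltrami eigenpairs of $\mathcal M$. Fix $t$ and let $r\to0$. There are constants $c_{r,t}>0$ such that $\hat\lambda_j=\lambda_j(\mathcal L_\theta)/c_{r,t}$ satisfies, for $j\ge1$ and $0<\eta\le1$,*
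$$|\hat\lambda_j/\lambda_j-1|\le C\hat r^2\lambda_j+o(1),$$
$$\operatorname{dist}\Big(\psi_j,\ \operatorname{span}\{\phi_l\circ\pi:|\lambda_l-\hat\lambda_j|\le\eta\hat\lambda_j\}\Big)\le\frac{C\hat r\sqrt{\lambda_j}+o(1)}\eta .$$
*The $o(1)$ terms may depend on $t$ but are uniform in $j$ and $\eta$.*

Parts 1 and 2 place the transition from signal to noise at an index of order $\hat r^{-d}$. At $t=0$ this is the threshold of [2], and at $t=1/r$ it is of order $r^{-2d}$.

Part 3 shows that the additional coordinates carry the manifold's spectrum, in the correct order. Given any $B$, choose $t$ large and then $r$ small. Every eigenvalue of $\mathcal M$ up to $B/r^2$ is then recovered with small relative error, up to one common scale.

The shape of the noise matters. By Corollary 3.2, no choice $\log n\ll k\ll n$ moves the threshold for the uniform distribution on a tube.

## 4. Discussion and Related Work

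The closest analysis of LTSA is that of Ting and Jordan [4], who identify its fourth-order limit on clean manifolds. They set aside both sampling fluctuations and errors in the estimated tangent spaces. In our setting these errors produce the leading term. Huo and Smith [6] give a perturbation analysis for small noise, and Goldberg et al. [7] describe failures caused by output normalization. We know of no earlier continuum limit for LTSA under fixed noise.

For graph Laplacians, El Karoui and Wu [8] obtain robustness from high ambient dimension. Ageev and Aizenbud [9] treat noise that is small relative to the bandwidth, and handle larger noise by first applying a denoiser. Here, as in [2], the dimension and amplitude are fixed and the data are not preprocessed. The matrix $S_p$ is related to the Hessian whose eigenspaces define density ridges [10].

Several of our techniques are borrowed. Deducing spectral consistency from variational convergence follows García Trillos and Slepčev [11], and comparing the sample with a slightly perturbed density follows [5]. The cell problem is modeled on Dal Maso and Modica [12]. The lower bound uses averaged blow-ups in the manner of Sandier and Serfaty [13]. Moment conditions for degenerate energies appear in [14], and homogenization of graph Dirichlet energies on Poisson clouds in [15]. The difficulty specific to LTSA is that every local form vanishes on a $d$-plane of slopes. Coercivity must come from disagreement between neighboring planes (Lemmas A.2 and A.3).

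Our results give no rate in $n$. They describe neighborhoods much smaller than $r$, which requires very large samples when $D$ is large. They therefore do not quantitatively cover the high-codimension experiments of [2]. We do not treat $\theta=\infty$ for nonconstant densities, or the autoencoder experiments of [2].

# Appendix

## A. Variational Tools

Fix $\alpha\in(2D/(D+2),2)$. Then $\alpha>1$, and $W^{1,\alpha}(\Omega)$ embeds compactly in $L^2(\Omega)$. Fix a smooth radial probability density $\gamma$ supported in the unit ball, and let $\gamma_\varepsilon=\varepsilon^{-D}\gamma(\cdot/\varepsilon)$.

We use two standard properties of $\Omega$. It satisfies an interior cone condition, so $\Omega\cap B(x,s)$ contains a ball of radius $cs$ for $x\in\Omega$ and $s\le1$. Any $x,x'\in\Omega$ are joined in $\Omega$ by a path of length at most $C|x-x'|$.

### A.1. Compactness

Define the local oscillation

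$$O^\varepsilon_Rf(x)=\varepsilon^{-1}\inf_{a\in\mathbb R}\Big(\varepsilon^{-D}\int_{\Omega\cap B(x,R\varepsilon)}(f-a)^2\Big)^{1/2}.$$

For functions on $\mathbb R^D$ we use full balls. If $B(x,\varepsilon)\subset\Omega$, then

$$|\nabla(f*\gamma_\varepsilon)(x)|\le C\,O_1^\varepsilon f(x).\tag{A.1}$$

**Lemma A.1.** *If $\varepsilon\to0$ along a sequence and $\|O_3^\varepsilon f_\varepsilon\|_{L^\alpha(\Omega)}$ is bounded, then $f_\varepsilon-\operatorname{avg}_\Omega f_\varepsilon$ is precompact in $L^2(\Omega)$. Its limit points lie in $W^{1,\alpha}(\Omega)$.*

*Proof.* Take a maximal $\varepsilon$-separated set $\{z\}\subset\Omega$ and a partition of unity $h_z$ on $\Omega$, supported in $B(z,2\varepsilon)$, with $|\nabla h_z|\le C/\varepsilon$. Let $F=\sum_zh_z\operatorname{avg}_{\Omega\cap B(z,\varepsilon)}f_\varepsilon$. Then $|\nabla F|\le CO_3^\varepsilon f_\varepsilon$. Since $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^\alpha}$,

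$$\|F-f_\varepsilon\|_2^2\le C\varepsilon^{D+2}\sum_zO_2^\varepsilon f_\varepsilon(z)^2\le C\varepsilon^{D+2-2D/\alpha}\|O_3^\varepsilon f_\varepsilon\|_\alpha^2\to0 .$$

Apply the Poincaré inequality and the compact embedding to $F$. ∎

### A.2. Coercivity from Disagreeing Planes

Fix $\delta,c_0>0$ and a norm $|\cdot|_*\le|\cdot|$. Form a graph on a maximal $\delta\varepsilon$-separated subset of $\Omega$ by joining points at distance at most $2\delta\varepsilon$. It is connected and has diameter of order $1/\varepsilon$. The sets $B_z=\Omega\cap B(z,\delta\varepsilon)$ cover $\Omega$ with bounded overlap.

Given a random plane field $T$ on $\Omega$, call a vertex $z$ *good* if

$$\operatorname{avg}_{x\in B_z}\operatorname{dist}(w,T(x))^2\ge c_0|w|_*^2\quad\text{for all }w\in\mathbb R^D .$$

Suppose that, for every $z$ and every $l$ up to the diameter,

$$\mathbb P(\text{no good vertex within graph distance }l\text{ of }z)\le C_0e^{-l/C_0}.\tag{A.2}$$

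**Lemma A.2.** *Under (A.2), for small $\varepsilon$, there are a random variable $\mathcal K\ge1$ with $\mathbb E\mathcal K^2\le C$ and an event of probability at least $1-Ce^{-c/\varepsilon}$ on which the following holds.*

*Let $f\in L^2(\Omega)$ and let $\tau:\Omega\to\mathbb R^D$ satisfy $|\tau(x)-x|\le c\varepsilon$. Let $a_x$ be a measurable family of affine functions, with slopes $\beta(x)\in T(x)$, such that*

$$\varepsilon^{-D-2}\int_{\Omega\cap B(x,4\delta\varepsilon)}(f-a_x\circ\tau)^2\le\Phi(x).\tag{A.3}$$

*Then $\big\||\beta|_*\big\|_\alpha\le\mathcal K\|\Phi\|_1^{1/2}$. If $|\cdot|_*=|\cdot|$, then also $\|O_R^\varepsilon f\|_\alpha\le C_R\mathcal K\|\Phi\|_1^{1/2}$ for every $R$. The constants do not depend on the norm $|\cdot|_*$.*

*Proof.* Each $B_z$ contains a ball of radius comparable to $\varepsilon$. So if the constant in the bound on $\tau$ is small, every affine $a$ satisfies $\operatorname{avg}_{B_z}(a\circ\tau)^2\ge c\varepsilon^2|\nabla a|^2$.

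Let $z,z'$ be equal or adjacent, and let $x\in B_z$, $x'\in B_{z'}$. The domains of integration in (A.3) at $x$ and $x'$ both contain $B_z$. Hence

$$|\beta(x)-\beta(x')|^2\le C(\Phi(x)+\Phi(x')).$$

Write $\beta_z,\Phi_z$ for averages over $B_z$, and put $\sigma_z=C\Phi_z^{1/2}$ with $C$ large. We obtain

$$|\beta_z-\beta_{z'}|\le\sigma_z+\sigma_{z'},\qquad\operatorname{avg}_{B_z}|\beta-\beta_z|^2\le C\Phi_z .$$

Because $\beta(x)\in T(x)$, the second inequality gives $|\beta_z|_*\le\sigma_z$ at good vertices.

By (A.2), a good vertex exists with the stated probability. Let $V_l$ be the set of vertices at distance exactly $l$ from the good set, and let $\pi_l$ be its proportion. For $z\in V_l$, following a shortest path bounds $|\beta_z|_*$ by twice the sum of $\sigma$ over the graph ball of radius $l$ about $z$. Such balls have at most $C(l+1)^D$ vertices. In the normalized counting measure, Hölder's inequality and Schur's test give

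$$\big\||\beta_z|_*\big\|_\alpha\le C\sum_l(l+1)^D\pi_l^{1/\alpha-1/2}\ \|\sigma\|_2 .$$

We have $\mathbb E\pi_l\le Ce^{-cl}$. By Jensen's inequality the sum is bounded in $L^2(\mathbb P)$, which proves the first claim.

For the second, (A.3) bounds the root mean square oscillation of $f$ on $\Omega\cap B(z,3\delta\varepsilon)$ by $C\varepsilon(|\beta_z|+\sigma_z)$. For adjacent vertices these sets overlap in volume at least $c\varepsilon^D$. All sets meeting $B(x,R\varepsilon)$ are connected by chains of length $C(R+1)$. Thus $O_R^\varepsilon f(x)$ is at most $C_R\sum(|\beta_z|+\sigma_z)$, summed over vertices within $C(R+1)\varepsilon$ of $x$. Take $L^\alpha$ norms. ∎

To verify (A.2) we use the following fact, obtained by walking along the axis of an interior cone.

**(G)** For fixed $L$, within graph distance $l$ of any vertex there are at least $cl-C$ vertices $z$ whose balls $B(z,L\varepsilon)$ are disjoint, lie in $\Omega$, and have total volume $O(\varepsilon^{D-1})$. Here $l$ is at most the diameter.

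**Lemma A.3.** *Fix a ball $B$ centered at $0$, and let $G(w)=\operatorname{avg}_{y\in B}\operatorname{dist}(w,T_S(y))^2$. There is $c>0$ such that, for all $\Lambda$-admissible $(S,t)$,*

$$\mathbb P\big(G(w)\ge c|w|_{S,t}^2\text{ for all }w\big)\ge c .$$

*Proof.* At distinct points $y_1,\dots,y_N$, the values of $Z$ have a nondegenerate joint Gaussian law on traceless symmetric matrices. Indeed, suppose that

$$\sum_i(z-y_i)^\top H_i(z-y_i)\,\mathbf 1_{B(y_i,1)}(z)=0\quad\text{for almost every }z,$$

with $H_i$ symmetric. The jump across the $i$-th sphere must vanish, so $H_i=0$.

Consequently, with positive probability, $Z+S$ has simple spectrum at $D$ chosen points of $B$ and the corresponding planes have trivial intersection. On that event $T_S$ is continuous near these points, so $G$ is positive definite.

Suppose no uniform $c$ exists, and take $(S_j,t_j)$ for which $c=1/j$ fails. If $t_j$ has a bounded subsequence, pass to a limit $S_j\to S$. The forms $G$ converge almost surely, contradicting the previous paragraph.

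Otherwise $t_j\to\infty$. The field $OZ(O^\top\cdot)O^\top$ has the law of $Z$, so we may take $S_j$ diagonal with decreasing entries. Along a subsequence, $S_j/t_j\to\operatorname{diag}(\sigma_1,\dots,\sigma_D)$ with $\sigma_d>\sigma_{d+1}$. By first-order perturbation theory, $T_{S_j}(y)$ is eventually the graph of a map $\Gamma_j(y):\mathbb R^d\to\mathbb R^{D-d}$, and uniformly on $B$,

$$t_j\Gamma_j\to\Gamma,\qquad\Gamma_{ab}=Z_{ab}/(\sigma_b-\sigma_a),\quad b\le d<a .$$

For $w=(t_jw',w'')$ we have $|w|_{S_j,t_j}^2=|w'|^2+|w''|^2$ and $G(w)\to\operatorname{avg}_B|w''-\Gamma w'|^2$. With positive probability the graphs of $\Gamma$ at $d+1$ chosen points have trivial intersection. The limiting form is then positive definite, again a contradiction. ∎

### A.3. Stationary Pairs

We consider pairs $(T,u)$ on $\mathbb R^D$, with $u$ defined modulo constants. Plane fields, viewed as projector fields, have the $L^1_{\rm loc}$ topology. The function $u$ is represented by $\nabla u\in H^{-2}_{\rm loc}$. The product space is Polish, and translations act continuously on it.

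Set $O_R^1u(0)=\infty$ for distributions that are not gradients of $L^2$ functions on $B(0,R)$. These oscillations are lower semicontinuous, and the sets $\{O_R^1u(0)\le C_R\text{ for all }R\in\mathbb N\}$ are compact. Hence bounds

$$\sup_n\mathbb E\,[O_R^1u_n(0)]^\alpha<\infty\quad\text{for every }R\tag{A.4}$$

give tightness of $u_n$ and pass to limits. By (A.1) and uniform integrability, the *mean slope* $\mathbb E\,\nabla(u_n*\gamma)(0)$ also passes to limits. For a stationary pair, convolving with a second mollifier shows that the mean slope does not depend on $\gamma$.

**Lemma A.4.** *Let $(T_n,u_n)\to(T,u)$ with $u\in L^2_{\rm loc}$, and let $\tau_n\to\mathrm{id}$ locally uniformly. Suppose $B(y,\rho-o(1))\subset U_n(y)\subset B(y,\rho+o(1))$. Then*

$$\liminf_n\int_{Q_1}\min_{a,\ \beta\in T_n(y)}\operatorname{avg}_{U_n(y)}(u_n-a-\beta\cdot\tau_n)^2\,dy\ \ge\ \int_{Q_1}e_y^\rho(T,u)\,dy .$$

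*Proof.* We may assume $T_n\to T$ almost everywhere. By Fatou's lemma it suffices to argue at one such $y$, along a subsequence on which the integrand converges to a finite lower limit.

For $\rho'<\rho$, the optimal residuals $h_n=u_n-a_n-\beta_n\cdot\tau_n$ are bounded in $L^2(B(y,\rho'))$. If $b$ is a smooth bump of integral one in this ball, then

$$\int h_n\nabla b=\int u_n\nabla b+\beta_n+o(|\beta_n|).$$

So $\beta_n$ is bounded. Along a subsequence, $\beta_n\to\beta\in T(y)$ and $h_n\rightharpoonup u-a-\ell_\beta$ for some $a$. Use weak lower semicontinuity of the norm and let $\rho'\uparrow\rho$. ∎

**Lemma A.5.** *Let $(T,u)$ be stationary, with $T$ distributed as $T_S$ and $\mathbb E[O_R^1u(0)]^\alpha<\infty$ for all $R$. If its mean slope is $\xi$, then*

$$\bar e:=\mathbb E\int_{Q_1}e_y(T,u)\,dy\ \ge\ \xi\cdot A(S)\xi .$$

*Proof.* The existence of $A$ is shown independently at the start of Section B.1. The law of $T_S$ is ergodic, so almost every ergodic component of the pair has this same marginal. By convexity in $\xi$ we may assume that the pair is ergodic. We may also assume $\bar e<\infty$.

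Put $g=u-\ell_\xi$ and $g_R(x)=g(Rx)/R$ on $Q_1$. By the ergodic theorem, almost surely $O_3^{1/R}g_R$ is bounded in $L^\alpha(Q_1)$ and $\nabla(g*\gamma)(R\,\cdot)\rightharpoonup0$. By Lemma A.1, $g_R$ minus its mean tends to zero in $L^2$. Thus there are constants $a_R$ with

$$R^{-D-2}\int_{Q_R}(g-a_R)^2\to0 .$$

Take a cutoff $0\le\eta\le1$ equal to $1$ on $Q_{(1-2\delta)R}$, supported in $Q_{(1-\delta)R}$, with $|\nabla\eta|\le C/(\delta R)$. For large $R$, the function $\chi=\eta(g-a_R)$ is an $L^2$ limit of competitors in the cell problem. On $B(y,1)$,

$$\ell_\xi+\chi=(1-\eta(y))\ell_\xi+\eta(y)(u-a_R)+(\eta-\eta(y))(g-a_R).$$

The quantity $e_y^{1/2}$ is a seminorm bounded by the root mean square on $B(y,1)$. The last term is therefore negligible after averaging over $Q_R$. The ergodic theorem gives

$$\limsup_R\nu(Q_R,\xi)^{1/2}\le C\sqrt\delta\,|\xi|+\bar e^{1/2}.$$

Let $\delta\to0$ and take expectations, using $\nu\le|\xi|^2$. ∎

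## B. Spectral Analysis

### B.1. Proof of Proposition 2.1

**Existence and part 1.** The function $\nu(Q,\cdot)$ is a nonnegative quadratic form, and

$$e_y(T,\ell_\xi)=\operatorname{dist}(\xi,T(y))^2/(D+2).\tag{B.1}$$

Pack a cube of side $R$ with translates of a fixed cube $Q$, of any orientation, leaving a fraction $O(1/R)$ uncovered. Competitors on different tiles do not interact, by the support condition. So the upper limit of the expected cell energy as $R\to\infty$ is at most $\mathbb E\nu(Q,\xi)$. Hence the limit exists, equals $\inf_Q\mathbb E\nu(Q,\xi)$, and does not depend on orientation. The rotational symmetry of $Z$ gives part 1.

**Part 2.** The Davis–Kahan inequality gives

$$\operatorname{dist}(\xi,T_S(y))\le|\xi-P\xi|+Ct^{-1}\|Z(y)\|\,|P\xi|$$

when $t>1$. Taking $\chi=0$ proves the upper bound. For $t=1$ it follows directly from (B.1).

For the lower bound, let $u=\ell_\xi+\chi$ be a competitor in $Q_R$. Apply Lemma A.2 with

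$$\Omega=Q_1,\quad\varepsilon=1/R,\quad\delta=1/4,\quad\tau=\mathrm{id},\quad f=u(R\,\cdot)/R,\quad\Phi(x)=\omega_De_{Rx}(T_S,u),$$

the plane field $T_S(R\,\cdot)$, and the norm $|\cdot|_{S,t}$. Condition (A.2) follows from Lemma A.3, fact (G) and the finite range of $Z$.

The average of $\nabla(u*\gamma)$ over $Q_R$ is $\xi$. At each $y$, this gradient differs from the optimal slope by at most $Ce_y^{1/2}$. Hence $|\xi|_{S,t}\le C\mathcal K\,\nu(Q_R,\xi)^{1/2}$ on the event of Lemma A.2. For large $R$, that event and a fixed bound on $\mathcal K$ hold together with probability at least $1/2$. This proves the lower bound.

**Part 3.** Let $S_j\to S$. Then $T_{S_j}\to T_S$ in $L^1_{\rm loc}$ almost surely. Each $\mathbb E\nu(Q,\xi)$ is therefore upper semicontinuous in $S$, and so is their infimum.

For lower semicontinuity, choose $R_j\to\infty$ and measurable competitors $u_j$ in $Q_{R_j}$ with expected energy at most $\xi\cdot A(S_j)\xi+o(1)$. We may require their energy never to exceed $|\xi|^2$. Apply Lemma A.2 on $Q_{2R_j}$, and replace $u_j$ by $\ell_\xi$ on its exceptional event.

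Translate $(T_{S_j},u_j)$ by an independent uniform point of $Q_{R_j}$. The resulting pairs satisfy (A.4) and have mean slope $\xi$. Every subsequential limit is stationary, with plane field distributed as $T_S$. Skorokhod representation and Lemmas A.4 and A.5 give $\xi\cdot A(S)\xi\le\liminf\xi\cdot A(S_j)\xi$. ∎

### B.2. The Limit of Local PCA

Choose $\eta_n\to0$ with $k\eta_n^D/\log n\to\infty$. Partition $\Omega$ into the Voronoi cells of a maximal $\eta_n\varepsilon$-separated set. By Chernoff's bound, with probability tending to one, every cell $V$ contains $(1+o(1))n\mu(V)$ sample points. Call this event $\mathcal A_n$.

Slice each nonempty cell, along the first coordinate, into as many pieces of equal $\mu$-measure as it has sample points. Map the pieces to these points in order. On $\mathcal A_n$ this defines $\tau_n(x)=X_{i(x)}$ with, uniformly,

$$|\tau_n(x)-x|=o(\varepsilon),\qquad\mu(\tau_n^{-1}X_i)=(1+o(1))/n .$$

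We identify $f\in\mathbb R^n$ with the function $x\mapsto f_{i(x)}$.

Let $\rho_i\varepsilon$ be the radius of $\mathcal N_i$, and put $\rho(x)=p(x)^{-1/D}$. The set $U_i=\{x:i(x)\in\mathcal N_i\}$ lies between the sets $\Omega\cap B(X_i,(\rho_i\pm o(1))\varepsilon)$, and its $\mu$-measure is $(1+o(1))k/n$. Hence $c\le\rho_i\le C$ everywhere, and $\rho_i=\rho(X_i)+o(1)$ outside a boundary layer of width $C\varepsilon$. Uniformly in $i$ and $f$,

$$e_i(f)=\frac{1+o(1)}{\varepsilon^2}\min_{a,\ \beta\in T_i}\operatorname{avg}_{U_i}(f-a-\beta\cdot\tau_n)^2,\tag{B.2}$$

$$E_n(f)=(1+o(1))\int e_{i(x)}(f)\,d\mu(x),\qquad\|f\|_n=(1+o(1))\|f\|_{L^2(\mu)}.\tag{B.3}$$

Fix $L$ much larger than the upper bounds on $\rho_i$ and $\rho$. Define $T_n^x(y)=T_{i(x+\varepsilon y)}$, using a fixed plane wherever this is undefined. Let $\mathsf P_x$ be the law of $T_{\theta S_p(x)}(\cdot/\rho(x))$.

**Lemma B.1.** *If $x_n\to x$ and $B(x_n,(R+L)\varepsilon)\subset\Omega$, then $T_n^{x_n}$ converges in law to $\mathsf P_x$ in $L^1(B(0,R))$. At two distinct points of $\Omega$, the convergence is joint and the limits are independent.*

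*Proof.* Let $\zeta_n=k^{-1}\sum_i\delta_{(X_i-x_n)/\varepsilon}$. Its mean has density $p(x_n+\varepsilon z)/\omega_D$. Test it against monomials of degree at most two in $w=z-y$, multiplied by $\mathbf 1_{|w|\le s}$, where $|y|\le R+1$ and $s\le L/2$.

We use the central limit theorem for changing classes [16, Theorem 2.11.22]. It gives uniform weak convergence of empirical processes, indexed by a totally bounded set, under these conditions: the classes have bounded VC index; their envelopes have bounded second moment and are $o(\sqrt n)$; the parametrizations are asymptotically equicontinuous in $L^2$; and the covariances converge.

Multiply our test functions by $\sqrt{n/k}$. They are semialgebraic of bounded complexity, and the envelope is $C\sqrt{n/k}$ on a set of probability $O(k/n)$. Their squared $L^2$ increments are $O(|y-y'|+|s-s'|)$. Since $k\to\infty$ and $k/n\to0$, the conditions hold, and uniformly over these tests,

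$$\sqrt k(\zeta_n-\mathbb E\zeta_n)\Rightarrow\sqrt{p(x)/\omega_D}\ W .$$

Covariances between windows at distinct points are $O(k/n)$, which gives independence.

Put $m_2=1/(D+2)$ and $m_4=m_2/(D+4)$. Taylor expansion and the moments of the unit ball give

$$\mathbb E\zeta_n\big[(ww^\top)^\circ\mathbf 1_{|w|\le s}\big]=\varepsilon^2s^{D+4}m_4(\nabla^2p(x))^\circ+o(\varepsilon^2),$$

$$\mathbb E\zeta_n\big[w\mathbf 1_{|w|\le s}\big]=\varepsilon s^{D+2}m_2\nabla p(x)+o(\varepsilon).$$

Both expectations vanish exactly when $p$ is constant.

At a rescaled sample point $y$, the neighborhood is a ball of $\zeta_n$-mass one and radius $s=\rho+o(1)$, where $\rho^D=1/p(x)$. Its covariance $C_n(y)$ is the second moment minus the square of the first. In that square, all terms involving a fluctuation are $o_{\mathbb P}(k^{-1/2})$. Therefore, uniformly in $y$,

$$\frac{\sqrt k}{\rho^2}\,C_n(y)^\circ\Rightarrow Z(y/\rho)+\theta\rho^2\Big(m_4\frac{\nabla^2p}p-m_2^2\frac{\nabla p\nabla p^\top}{p^2}\Big)^\circ=Z(y/\rho)+\theta S_p(x)^\circ .$$

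The rescaled $\tau_n$ tends uniformly to the identity. The limit field is continuous and almost surely has simple spectrum at almost every $y$. Traces do not affect eigenspaces, so the continuous mapping theorem finishes the proof. ∎

Let $G(x,T)$ be bounded and continuous, and depend on $T$ only in a bounded window. Computing the mean and variance with Lemma B.1 gives

$$\int_\Omega G(x,T_n^x)\,dx\to\int_\Omega\mathbb E_{\mathsf P_x}G(x,T)\,dx\quad\text{in probability}.\tag{B.4}$$

A countable family of such $G$ determines weak convergence. Thus the image of Lebesgue measure under $x\mapsto(x,T_n^x)$ converges weakly, in probability, to $dx\otimes\mathsf P_x$.

**Lemma B.2.** *There are random variables $\mathcal K_n$, bounded in probability, such that with probability tending to one,*

$$\|O_R^\varepsilon f\|_\alpha\le C_R\,\mathcal K_n\,E_n(f)^{1/2}\quad\text{for all }f\text{ and }R .\tag{B.5}$$

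*Proof.* On $\mathcal A_n$, (B.2) gives (A.3) with a small fixed $\delta$ and $\Phi(x)=Ce_{i(x)}(f)$. It remains to check (A.2).

Consider a vertex $z$ with $B(z,2L\varepsilon)\subset\Omega$. Let $H_z$ be the event that all Voronoi cells meeting $B_z$ are nonempty, that $B(z,L\varepsilon/2)$ contains at least $k$ points, and that $z$ is good. This event is determined by the points in $B(z,2L\varepsilon)$.

For small $c_0$, we have $\mathbb P(H_z)\ge c$ uniformly in $z$ and large $n$. Otherwise a convergent sequence of vertices would contradict Lemmas B.1 and A.3.

Compare the sample with a Poisson process of intensity $n\mu$. On a region of $\mu$-measure $a$, the two have the same law given the number of points. The distributions $\operatorname{Bin}(n,a)$ and $\operatorname{Poi}(na)$ differ in total variation by at most $a$. So $H_z$ has probability at least $c/2$ for the Poisson process. For $a\le1/2$, the likelihood ratio at the count $j$ is

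$$\frac{\mathbb P(\operatorname{Poi}(n(1-a))=n-j)}{\mathbb P(\operatorname{Poi}(n)=n)}\le C$$

by Stirling's formula.

Apply this bound to the union of the balls in (G), with $2L$ in place of $L$. Under the Poisson law the corresponding events $H_z$ are independent. This proves (A.2), and Lemma A.2 applies. ∎

### B.3. Proof of Theorem 3.1

Suppose one of the conclusions fails by a fixed amount, with probability bounded below along a subsequence. We can then select deterministic samples on which it fails, while $\mathcal A_n$ holds, (B.5) holds with bounded $\mathcal K_n$, and the measures in (B.4) converge weakly. It therefore suffices to prove both conclusions for every such deterministic sequence.

**Compactness.** By (B.5) and Lemma A.1, a sequence with $\|f_n\|_n+E_n(f_n)$ bounded is precompact in $L^2$, with limits in $W^{1,\alpha}$.

**Lower bound.** Let $f_n\to f$ in $L^2$ with bounded energy. We show that $\liminf E_n(f_n)\ge\mathcal E_\theta(f)$.

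Take a smooth open set $\Omega'\Subset\Omega$ and a uniform point $x\in\Omega'$. Put $u_n^x(y)=f_n(x+\varepsilon y)/\varepsilon$, extending $f_n$ by zero. By (B.4) and (B.5), the laws of $(x,T_n^x,u_n^x)$ are tight and satisfy (A.4). Let $\Pi$ be a subsequential limit, with conditional laws $\Pi^x$.

Translating the pair by $y$ amounts to replacing $x$ by $x+\varepsilon y$. Hence $\Pi^x$ is stationary for almost every $x$. Its plane field has law $\mathsf P_x$. Its mean slope is $\nabla f(x)$, because

$$\nabla(u_n^x*\gamma)(0)=\nabla(f_n*\gamma_\varepsilon)(x)$$

is bounded in $L^\alpha(\Omega')$ and converges to $\nabla f$ in distributions.

Use Skorokhod representation, (B.2), (B.3), Lemma A.4 and Fatou's lemma. They give

$$\liminf E_n(f_n)\ge\int_{\Omega'}\mathbb E_{\Pi^x}\int_{Q_1}e_y^{\rho(x)}(T,u)\,dy\ d\mu(x).$$

The rescaling $\tilde T=T(\rho\,\cdot)$, $\tilde u=u(\rho\,\cdot)/\rho$ preserves the mean slope, and $e^\rho_{\rho y}(T,u)=\rho^2e_y(\tilde T,\tilde u)$. By Lemma A.5, the integrand is at least $\rho^2\nabla f\cdot A(\theta S_p)\nabla f$. Let $\Omega'\uparrow\Omega$. Uniform ellipticity also shows that $f\in H^1(\Omega)$.

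**Upper bound.** Let $f$ be smooth on $\mathbb R^D$. Fix $R>2L$ and an $L^2$-dense sequence $\chi_1=0,\chi_2,\dots$ in $C_c^\infty(Q_{R-2L})$. The function

$$G_N(x,T)=p(x)\min_{j\le N}\operatorname{avg}_{y\in Q_R}e_y^{\rho(x)}\big(T,\ell_{\nabla f(x)}+\chi_j\big)$$

is bounded and continuous. By averaging over shifts, we can choose a grid of spacing $R\varepsilon$ with

$$(R\varepsilon)^D\sum_{x\in\text{grid}\cap\Omega}G_N(x,T_n^x)\le\int_\Omega G_N(x,T_n^x)\,dx .$$

On each cube $x+\varepsilon Q_R$ at distance at least $L\varepsilon$ from $\Omega^c$, add to $f$ the function $\varepsilon\chi_j((\cdot-x)/\varepsilon)$ with the minimizing $j$. The resulting functions $f_n$ are uniformly Lipschitz and converge uniformly to $f$. Restrict them to the sample.

On the modified cubes, Taylor's formula and (B.2) give, uniformly,

$$e_{i(x+\varepsilon y)}(f_n)\le e_y^{\rho(x)}\big(T_n^x,\ell_{\nabla f(x)}+\chi_j\big)+o(1).$$

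Elsewhere $e_i(f_n)$ is bounded, and the remaining region has volume $O(\varepsilon)$. By (B.4),

$$\limsup E_n(f_n)\le\int_\Omega\mathbb E_{\mathsf P_x}G_N\,dx .$$

As $N\to\infty$, the integrand decreases to a value at most $p\rho^2\,\mathbb E\nu(Q_{(R-2L)/\rho},\nabla f)+C/R$, with $S=\theta S_p(x)$. Let $R\to\infty$. By a diagonal argument and density, every $f\in H^1(\Omega)$ has a sequence $f_n\to f$ with $E_n(f_n)\to\mathcal E_\theta(f)$.

**Eigenpairs.** Take such sequences $g_{n,a}$ for orthonormal eigenfunctions $\psi_0,\dots,\psi_j$. By the lower bound, every limit point of the matrix

$$\big(E_n(g_{n,a},g_{n,b})-\mathcal E_\theta(\psi_a,\psi_b)\big)_{a,b\le j}$$

is positive semidefinite. Its diagonal is zero, so it vanishes. The min-max principle gives $\limsup\lambda_j(\mathcal L_n)\le\lambda_j(\mathcal L_\theta)$.

By compactness, orthonormal eigenvectors $f_{n,0},\dots,f_{n,j}$ converge along subsequences to orthonormal functions $\psi'_a$. These satisfy

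$$\mathcal E_\theta(\psi_a')\le\liminf\lambda_a(\mathcal L_n)\le\lambda_a(\mathcal L_\theta).$$

Induction on $a$ shows that $\psi_a'$ is an eigenfunction with eigenvalue $\lambda_a(\mathcal L_\theta)$ and that equality holds.

Finally, Neumann eigenfunctions of a uniformly elliptic operator on a Lipschitz domain are continuous on $\overline\Omega$, by the De Giorgi–Nash theorem. So (B.3) converts $L^2$ convergence into convergence in $\|\cdot\|_n$. ∎

Corollary 3.2 follows from $A(0)=\kappa I$.

## C. The Threshold: Proof of Theorem 3.3

Write points of the tube as $x+rv$. Let $\nabla^H$ and $\nabla^V$ be the horizontal and vertical gradients of the Sasaki metric, as in [2]. With $\mathrm{II}_v$ the shape operator,

$$\nabla f=(I-r\,\mathrm{II}_v)^{-1}\nabla^Hf\ \oplus\ r^{-1}\nabla^Vf,\qquad p=\frac{r^{-m}p_0(x)q(v)}{\det(I-r\,\mathrm{II}_v)},$$

and $d\mu=p_0(x)q(v)\,dx\,dv$.

The function $\frac12\operatorname{dist}(\cdot,\mathcal M)^2$ has gradient $rv$ and Hessian $P_{N_x\mathcal M}+O(r)$. Also, $U$ is a smooth function of $|v|^2$. Apart from $q$ and the constant $r^{-m}$, the density is a smooth function on the tube that does not depend on $r$. Differentiation therefore gives

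$$\theta S_p=t\,(S_0(x,v)+O(r)),\tag{C.1}$$

where $S_0$ vanishes on $T_x\mathcal M$ and, on $N_x\mathcal M$, equals

$$-\frac{(p_0q)^{-2/D}}{(D+2)(D+4)}\Big(\nabla^2U+\frac2{D+2}\nabla U\nabla U^\top\Big)\preceq-cI .$$

For small $r$, the pair $(\theta S_p,\max(t,1))$ is thus $\Lambda$-admissible with a fixed $\Lambda$. When $t>1$, its top plane is within $O(r)$ of $T_x\mathcal M$, and $r\le1/t$. Proposition 2.1 gives

$$\xi\cdot A(\theta S_p)\xi\asymp|\xi_N|^2+(1+t)^{-2}|\xi_T|^2,$$

where $\xi_N,\xi_T$ are the normal and tangential parts. Hence the form $F=r^{-2m/D}(1+t)^2\mathcal E_\theta$ satisfies

$$F(f)\asymp\|\nabla^Hf\|^2+\hat r^{-2}\|\nabla^Vf\|^2,\tag{C.2}$$

with constants independent of $r$ and $t$. Norms on the tube are taken in $L^2(\mu)$.

Normal parallel transport preserves radial densities, so $\nabla J^*f=J^*\nabla^Hf$. Together with the Poincaré inequality on the ball, this yields

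$$\|\nabla J^*f\|\le\|\nabla^Hf\|,\qquad\|f-JJ^*f\|\le C\|\nabla^Vf\|.\tag{C.3}$$

Let $(\lambda_j,\phi_j)$ be the eigenpairs of the $p_0$-weighted Laplacian $\Delta_{\mathcal M}$. Weyl's law gives $\lambda_j\asymp j^{2/d}$.

**Part 1.** Testing on $J\phi_0,\dots,J\phi_j$ gives $F(\psi_j)\le Cj^{2/d}$. By (C.2) and (C.3), $1-s_j\le C\hat r^2j^{2/d}$.

**Part 2.** Put $b=K\hat r^{\,d}\ge1$ and $h=c\,\hat r\,b^{-1/D}$. For small $c$, one bundle chart contains $K$ disjoint boxes with horizontal side $h$ and vertical side $h/\hat r$. Bumps in these boxes have Rayleigh quotients at most $Ch^{-2}$. Thus $F(\psi_j)\le Cb^{2/D}\hat r^{-2}$ for $j<K$.

Split each $J^*\psi_j$ into its first $N$ modes on $\mathcal M$ and the remainder. Bessel's inequality and (C.3) give

$$\sum_{j<K}s_j\le N+\lambda_N^{-1}\sum_{j<K}\|\nabla J^*\psi_j\|^2\le N+CKb^{2/D}\hat r^{-2}N^{-2/d}.$$

Take $N=\lceil Kb^{-2m/(D(d+2))}\rceil$. The quantity inside the ceiling is at least $1$, and both terms are bounded by a constant times it.

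**Part 3.** Fix $t$. By (C.1) and continuity, $A(\theta S_p)=A(tS_0)+o(1)$ uniformly as $r\to0$. The matrix $S_0$ is invariant under orthogonal maps of $T_x\mathcal M$. By Proposition 2.1,

$$A(tS_0)=aI_{T_x\mathcal M}\oplus A_N,\qquad a\asymp(1+t)^{-2},\quad A_N\asymp I .$$

Since $p_0$ is constant, equivariance shows that $a$ depends only on $|v|$ and $t$. Define

$$c_{r,t}=r^{2m/D}\int a\,q^{1-2/D}dv,\qquad w=r^{2m/D}a\,q^{-2/D}/c_{r,t}.$$

Then $wq$ is a radial probability density, and $w\le C$ uniformly in $t$. As forms,

$$\mathcal E_\theta/c_{r,t}=(1+o(1))F_0,\qquad F_0=F_H+F_V,$$

where $F_H(f)=\int w|\nabla^Hf|^2d\mu$ and $F_V(f)\asymp\hat r^{-2}\|\nabla^Vf\|^2$.

Every function $g$ on $\mathcal M$ satisfies $F_0(Jg)=\|\nabla g\|^2$. Conversely, given $f$, put $g=J^*(wf)$. The argument for (C.3), applied to the density $wq$, gives

$$\|\nabla g\|^2\le F_H(f),\qquad\|f-Jg\|\le C\hat r\,F_V(f)^{1/2}.\tag{C.4}$$

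If $g\perp\phi_0,\dots,\phi_{j-1}$, then (C.4) and Cauchy–Schwarz give $\|f\|^2\le(\lambda_j^{-1}+C\hat r^2)F_0(f)$. By the min-max principle,

$$\frac{\lambda_j}{1+C\hat r^2\lambda_j}\le\lambda_j(F_0)\le\lambda_j .$$

This proves the eigenvalue bound.

For the eigenfunctions, let $H_0$ be the operator of $F_0$. For $z>0$ and a unit vector $h$,

$$\langle h,(H_0+z)^{-1}h\rangle^{1/2}=\sup\{\langle h,f\rangle:F_0(f)+z\|f\|^2\le1\}.$$

Restricting to the range of $J$ shows that this is at least $I_z:=\langle h,J(\Delta_{\mathcal M}+z)^{-1}J^*h\rangle^{1/2}$. For any $f$ in the supremum, (C.4) gives

$$(\|\nabla g\|^2+z\|g\|^2)^{1/2}\le1+C\hat r\sqrt z,\qquad\langle h,f\rangle\le(1+C\hat r\sqrt z)I_z+C\hat r .$$

Both $I_z$ and the supremum are at most $z^{-1/2}$. Restoring the factor $1+o(1)$ in the form, we obtain, uniformly in $z$,

$$\big\|z(\mathcal L_\theta/c_{r,t}+z)^{-1}-zJ(\Delta_{\mathcal M}+z)^{-1}J^*\big\|\le C\hat r\sqrt z+o(1).$$

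Take $z=\hat\lambda_j$, which is at most $2\lambda_j$ for small $r$. The first operator multiplies $\psi_j$ by $1/2$. The second has eigenvalue $z/(\lambda_l+z)$ on $J\phi_l$ and vanishes on the orthogonal complement of the range of $J$. On the orthogonal complement of the span in the theorem, its eigenvalues therefore differ from $1/2$ by at least $\eta/6$. Applying the last display to $\psi_j$ gives the stated distance bound. ∎
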